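# Sharp Complexity Bounds for Reduced Order Models based on the Deep Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Orthogonal Decomposition (DOD) approximates solutions of a parameterized PDE in a reduced basis that a neural network adapts to time and to some of the parameters. Kotowski and Ohlberger bounded the size of the resulting reduced order models (ROMs), assuming that the optimal basis is Lipschitz and that no pre-reduction is used. We remove both assumptions and prove smaller bounds that do not depend on the full order dimension. They hold for every Hölder regularity of the solution map and every depth from logarithmic upwards, with explicit sample sizes. A matching lower bound gives the exact order of the worst-case number of weights for hybrid-type problems over a polynomial range of depths, and the exact exponent at larger depths. The construction rests on aligning weighted local bases along a dyadic tree, which needs no spectral gap.

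## 1 Introduction

Moving fronts cause a slow decay of the Kolmogorov widths of a solution manifold. ROMs built on a single Proper Orthogonal Decomposition (POD), such as the POD-DL-ROM [3], then need many modes. In hybrid-type problems the slow decay is due only to time $t$ and a parameter $\mu\in\mathbb R^p$. The dependence on a second parameter $\nu\in\mathbb R^q$ is captured by a few modes.

Libraries of local spaces [5, 6] and subspace regression [7] can exploit such a structure. Franco, Manzoni, Zunino and Hesthaven [2] introduced the DOD for this purpose and proved a qualitative approximation theorem. Kotowski and Ohlberger [1] extended it to time-dependent problems. Their main result [1, Theorem 5] states that the DOD-DL-ROM reaches relative error $\varepsilon$ with logarithmic depth and, up to constants,

$$
N_hN'\varepsilon^{-(p+1)}\log\tfrac1\varepsilon,\qquad N'\varepsilon^{-n/(\sigma-1)}\log\tfrac1\varepsilon,\qquad n\,\varepsilon^{-(p+q+1)}\log\tfrac1\varepsilon \tag{1}
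$$

weights in the inner DOD module, the decoder and the latent network. Here $N_h$ is the full order dimension, $N'$ is the number of adaptive modes, and an exact $C^\sigma$ decoder with $n$ inputs is assumed to exist. For the DOD+DFNN [1, Theorem 6], the last two terms are replaced by $N'\varepsilon^{-(p+q+1)}\log\frac1\varepsilon$. Both theorems assume that the optimal basis is Lipschitz in $(\mu,t)$. This can fail even for analytic problems, because eigenvalues may cross [4].

For scalar Hölder functions, optimal ReLU rates were developed in [9, 10, 11] and recently completed by Nagler [12]. These results do not apply to a discontinuous basis. Applied to each of $N$ POD coefficients, they give sizes proportional to $N\varepsilon^{-(p+q+1)/r}$ for smoothness $r$, with no gain from the hybrid structure.

In this article, we show that the complexity is governed by

$$
\mathcal K:=\varepsilon^{-(p+1)/r}\,N'\,\bigl(N+\varepsilon^{-q/r}\bigr), \tag{2}
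$$

whatever the regularity of the optimal basis. Over a polynomial range of depths $L$, the order $\mathcal K/(L\log\frac1\varepsilon)$ of weights is sufficient (Theorem 4.5) and necessary (Theorem 4.8). In the Lipschitz setting of [1], with the same depth and number of modes, this replaces $N_h$ by $N$ and saves a further factor $\log^3\frac1\varepsilon$ in both modules of the DOD+DFNN. Greater depth lowers the exponent. Theorem 4.6 improves all three bounds in (1) without the Lipschitz assumption on the basis. With a deeper decoder, it also removes the assumption of an exact decoder.

Several tools come from earlier work. Bit extraction and the layerwise counting of sign patterns follow [13]. Multilevel quantization and the use of shifted grids follow [11]. Procrustes alignment is customary in ROM interpolation [14], and Lemma 4.2 is a form of the variational description of the Bures distance [15]. Low-rank sign matrices are used as in [16], and empirical Gram matrices as in [17]. The main new steps are the alignment of weighted factors along a tree, which lets us store all local bases with a bounded number of bits per entry, and a lower bound that allows for orthonormalization and an arbitrary pre-reduction.

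Section 2 states the problem and Section 3 recalls the architectures. Section 4 contains the results. Auxiliary statements are proved in the appendices.

## 2 Mathematical Formulation of the Problem

Let $\mathcal H=\mathbb R^{N_h}$ carry the norm $\|v\|=(v^T\mathbb Gv)^{1/2}$ of a mass matrix $\mathbb G$. Euclidean and Frobenius norms are written $|\cdot|$. For $p,q\ge1$, put

$$d=p+1,\qquad x=(\mu,t)\in X=[0,1]^d,\qquad \nu\in Y=[0,1]^q .$$

General compact parameter sets are treated in Remark 1. The PDE enters only through its parameter-to-solution map $u:X\times Y\to\mathcal H$. We write $\mathcal S=u(X\times Y)$ and $\mathcal S_x=u(\{x\}\times Y)$, and denote Kolmogorov widths by $d_j$.

For $r>0$, the bound $\|u\|_{C^r}\le B$ means that all partial derivatives of order at most $\lceil r\rceil-1$ have norm at most $B$, and that those of the highest order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $B$. Thus $r=1$ is the Lipschitz case of [1].

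**Assumption 1.** We have $\|u(x,\nu)\|\ge1$ everywhere, and $\|u\|_{C^r}\le B$ for some $B\ge2$.

The lower bound $1$ is a normalization, since we measure the relative error

$$\mathcal E_R=\Bigl(\int_{X\times Y}\frac{\|u-\hat u\|^2}{\|u\|^2}\Bigr)^{1/2}\le\|u-\hat u\|_{L^2}.$$

**Assumption 2.** Snapshots are taken at all combinations of $N_{s_1}$ values of $\mu$, $N_{s_2}$ values of $\nu$, and the times $1/N_t,2/N_t,\dots,1$. The parameter values are independent and uniformly distributed.

Let $\|\cdot\|_{\rm emp}$ be the root mean square over the sample, in $X\times Y$ or in $Y$ as appropriate. For a function $v$, let $\tau_j(v)$ be the minimum of $\|v-Pv\|_{L^2}$ over orthogonal projections $P$ of rank at most $j$. Define $\hat\tau_j(v)$ in the same way with $\|\cdot\|_{\rm emp}$. These are the square roots of the POD eigenvalue tails. For $0<\varepsilon\le1/2$ we use the reduced dimensions of [1],

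$$
N=\min\{j:\hat\tau_j(u)\le\varepsilon/3\},\qquad N'=\min\{j:\sup_x\hat\tau_j(u(x,\cdot))\le\varepsilon/4\}. \tag{3}
$$

Let $\mathcal P_j$ be the space of functions that are polynomials of degree less than $\lceil r\rceil$ in each variable on every dyadic cube of side $2^{-j}$. Cubes are half-open, except at the boundary of the unit cube. Let $I_j$ be interpolation in $\mathcal P_j$ at the tensor Gauss nodes. Each cube $Q\subset X$ has $D=\lceil r\rceil^d$ nodes $\xi_a$, with Lagrange polynomials $\ell_a$. Taylor's theorem and the exactness of Gauss quadrature give

$$
\|v-I_jv\|_\infty\le C\|v\|_{C^r}2^{-rj},\qquad \frac1{|Q|}\int_Q\Bigl\|\sum_a\ell_av_a\Bigr\|^2\le\max_a\|v_a\|^2 . \tag{4}
$$

On these polynomials, the maximum norm and the normalized $L^2$ norm of a cube are equivalent. These facts hold for values in any Hilbert space, with constants independent of that space.

Throughout, $\lambda=\log_2(1/\varepsilon)$ and $\gamma\in(0,1)$ is fixed but arbitrarily small. Let $J$ be the least integer with $2^{-rJ}\le\theta\varepsilon$. Constants $c_0$ depend only on $p,q,r,B$ and not on $\theta$. We fix $\theta\in(0,1)$ so small that $c_02^{-rJ}\le\varepsilon/100$ for each of the finitely many constants $c_0$ below. Constants $c$ may also depend on $\theta$ and $\gamma$. No constant depends on $N_h,N,N',\varepsilon$ or the depth.

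## 3 Deep Orthogonal Decomposition and resulting Reduced Order Models

As in [1], networks use the ReLU activation and may have skip connections. Their size is the number of nonzero weights and biases. Compositions and parallelizations add sizes, up to a constant factor.

**Definition 1.** A *DOD+DNN* with $n_V$ modes is a map

$$\hat u(x,\nu)=\mathbb A\,\mathrm{ORTH}\bigl(\Phi_V(x)\bigr)\,\Phi_C(x,\nu).$$

The pre-reduction $\mathbb A\in\mathbb R^{N_h\times N_A}$ is $\mathbb G$-orthonormal, and we write $\mathbb A^*=\mathbb A^T\mathbb G$. The *inner DOD module* $\Phi_V$ is a network with values in $\mathbb R^{N_A\times n_V}$. The *coefficient network* $\Phi_C$ has values in $\mathbb R^{n_V}$. The unit ORTH performs Gram–Schmidt orthonormalization and returns zero for a column that depends linearly on the preceding ones.

With a general feed-forward network $\Phi_C$, this is the *DOD+DFNN*. In the *DOD-DL-ROM*, $\Phi_C=\psi\circ\phi$ consists of a latent network $\phi$ with values in $\mathbb R^n$ and a decoder $\psi$. A *POD+DNN* has the form $\hat u=\mathbb A\Phi(x,\nu)$. Following [1], we do not count $\mathbb A$ and ORTH among the weights.

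## 4 Error and complexity analysis

### 4.1 Error decomposition

We first control the sampling error. The proof is in Appendix B.

**Lemma 4.1 (Sampling).** Let $0<\delta<1$ and

$$
N_{s_1}\ge c\,\varepsilon^{-p/r}\log\tfrac1{\varepsilon\delta},\qquad N_{s_2}\ge c\,\varepsilon^{-q/r}\log\tfrac1{\varepsilon\delta},\qquad N_t\ge c\,\varepsilon^{-1/r}. \tag{5}
$$

There is an event of probability greater than $1-\delta$, depending only on the sample points, on which the following hold.

1. Every Hilbert-valued $v$ on $X\times Y$ or on $Y$ with $\|v\|_{C^r}\le2B$ satisfies $\|v\|_{L^2}\le1.02\,\|v\|_{\rm emp}+\varepsilon/100$.
2. If such a $v$ vanishes on the sample, then $\|v\|_\infty\le\varepsilon/100$.
3. For every $u$ satisfying Assumption 1, $N'\le c\,\varepsilon^{-q/r}$ and $N\le c\,\varepsilon^{-d/r}N'$.

The next lemma replaces the regularity assumption on the optimal basis. It concerns factors that retain the singular values and are therefore not orthonormal. For a cube $Q\subset X$, let $\|\cdot\|_Q$ be the normalized $L^2$ norm on $Q$ or on $Q\times Y$.

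**Lemma 4.2 (Alignment).** Let $F,F'\in L^2(Q;\mathbb R^{N\times k})$, and let $o,o'$ be column vectors, each consisting of $k$ orthonormal functions in $L^2(Y)$. There is a constant orthogonal matrix $U$ with

$$\|FU-F'\|_Q\le\|Fo-F'o'\|_Q .$$

*Proof.* Put $M=|Q|^{-1}\int_QF^TF'$ and $C=\int_Yo\,o'^T$. Then $\|C\|_{\rm op}\le1$. Let $U$ be an orthogonal polar factor of $M$. With $\|\cdot\|_*$ the nuclear norm,

$$\langle Fo,F'o'\rangle_Q=\operatorname{tr}(C^TM)\le\|M\|_*=\operatorname{tr}(U^TM)=\langle FU,F'\rangle_Q .$$

Since $\|Fo\|_Q=\|FU\|_Q$ and $\|F'o'\|_Q=\|F'\|_Q$, expanding the squares proves the claim. ∎

We will obtain factors that are close on a cube and its parent, although they need not be close on neighbouring cubes. The following lemma, proved in Appendix B, shows that this suffices. The *address* of a dyadic cube is the list of binary digits of its lower corner.

**Lemma 4.3 (Multilevel storage).** Let $K\ge1$, $\log_2b\le K\lambda$ and $L\ge\lambda$. For $0\le i<I$ and $0\le j\le J$, let $f^i_j:[0,1]^e\to\mathbb R^b$ belong to $\mathcal P_j$ and satisfy

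$$\|f^i_j-f^i_{j-1}\|_\infty\le K2^{-rj},\qquad f^i_{-1}=0 .$$

Then there are $\tilde f^i\in\mathcal P_J$ with $\|\tilde f^i-f^i_J\|_\infty\le2^{-rJ}$, and a network that maps $i$ and the address of any level-$J$ cube exactly to the nodal values of $\tilde f^i$ on that cube. It has at most $cL$ layers and

$$c\Bigl(\frac{Ib\,2^{eJ}}{L\lambda}+\varepsilon^{-\gamma}(b+L)\Bigr)$$

weights. Here $c$ also depends on $e$ and $K$.

We can now separate the ambient error, the local projection error and the network error.

**Proposition 4.4 (DOD bound).** Let $\|u\|_{C^r}\le B$, and let $N,N'\le c\,\varepsilon^{-(d+q)/r}$ be any positive integers such that

$$\tau:=\sup_x\tau_{N'}(u(x,\cdot))\le\varepsilon .$$

For every $\mathbb G$-orthonormal $\mathbb A\in\mathbb R^{N_h\times N}$ and every $L\ge\lambda$, there is a DOD+DFNN with pre-reduction $\mathbb A$ and $D^2N'$ modes such that

$$\|u-\hat u\|_{L^2}\le\|u-\mathbb A\mathbb A^*u\|_{L^2}+\tau+\varepsilon/10 .$$

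Both networks have at most $cL$ layers, and their sizes satisfy

$$
\begin{aligned}
\omega_V&\le c\Bigl(\frac{NN'\varepsilon^{-d/r}}{L\lambda}+\varepsilon^{-\gamma}(NN'+L)\Bigr),\\
\omega_C&\le c\Bigl(\frac{N'\varepsilon^{-(d+q)/r}}{L\lambda}+\varepsilon^{-\gamma}(N'+L)\Bigr).
\end{aligned}\tag{6}
$$

*Proof.* Put $w=\mathbb A^*u$. Since $\mathbb A^*$ is a contraction, $\|w\|_{C^r}\le B$ and $\tau_{N'}(w(x,\cdot))\le\tau$. By (N3) in Appendix A, we may construct the networks as if addresses and local coordinates were computed exactly.

*Step 1: local factors.* Let $Q\subset X$ be a cube of level $j\le J$. At each node $\xi_a$, choose a function $w_a$ with values in a space of dimension at most $N'$ such that $\|w(\xi_a,\cdot)-w_a\|_{L^2}\le\tau$. The scalar components of all the $w_a$ span a subspace of $L^2(Y)$ of dimension at most $DN'$. Choose $DN'$ orthonormal functions $o_Q$ whose span contains it. Then

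$$\sum_a\ell_a(x)w_a(\nu)=F_Q(x)\,o_Q(\nu)$$

for a polynomial $F_Q$ with values in $\mathbb R^{N\times DN'}$. By (4),

$$\|w-F_Qo_Q\|_Q\le\tau+c_02^{-rj}. \tag{7}$$

*Step 2: alignment.* Replacing $(F_Q,o_Q)$ by $(F_QU,U^To_Q)$ with $U$ orthogonal preserves (7). Starting at the root, use Lemma 4.2 to align each cube $Q$ with its parent $Q^+$. Each cube has only one parent, so these choices never conflict. We obtain

$$\|F_Q-F_{Q^+}\|_Q\le\|w-F_Qo_Q\|_Q+2^{d/2}\|w-F_{Q^+}o_{Q^+}\|_{Q^+}\le c\,2^{-rj},$$

because $\tau\le\varepsilon\le c2^{-rJ}$. At the root, (7) gives $\|F_X\|_X\le c$.

Let $f_j\in\mathcal P_j$ equal $F_Q$ on each level-$j$ cube. By norm equivalence, Lemma 4.3 applies with $I=1$, $e=d$ and $b=DNN'$. It yields $\tilde F\in\mathcal P_J$ with $\|\tilde F-f_J\|_\infty\le2^{-rJ}$, and a network of the size stated for $\omega_V$ such that

$$\Phi_V(x)=\bigl[\tilde F(\xi_1)\,|\cdots|\,\tilde F(\xi_D)\bigr]$$

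on each level-$J$ cube $Q$ with nodes $\xi_a$.

Let $V_Q$ be the orthonormalization of this matrix. Its range contains $\tilde F(x)o_Q(\nu)$ for all $x\in Q$ and $\nu\in Y$. Hence

$$\|w-V_QV_Q^Tw\|_Q\le\|w-F_Qo_Q\|_Q+\|F_Q-\tilde F\|_Q\le\tau+\varepsilon/100. \tag{8}$$

*Step 3: coefficients.* For each level-$J$ cube $Q$, the map

$$f^Q(\nu)=\bigl(V_Q^Tw(\xi_a,\nu)\bigr)_{a=1}^D\in\mathbb R^{D^3N'}$$

has $C^r$ norm at most $\sqrt D\,B$. Apply Lemma 4.3 to the interpolants $I_jf^Q$, with $I=2^{dJ}$, $e=q$ and $b=D^3N'$. The resulting network returns the nodal values of

$$\tilde q(x,\nu)=\sum_a\ell_a(x)\tilde f^Q_a(\nu)$$

on the level-$J$ cube containing $(x,\nu)$. By (4), $|\tilde q-V_Q^Tw|\le c_02^{-rJ}\le\varepsilon/100$.

Evaluate this polynomial within $\varepsilon/100$ by (N4), and clip each output to $[-B,B]$. Clipping does not increase the distance to $V_Q^Tw$. This defines $\Phi_C$ with the size stated in (6). Adding the coefficient error and the ambient error to (8) proves the claim. ∎

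### 4.2 Complexity Bounds

We now state the main upper bound.

**Theorem 4.5 (DOD+DFNN).** Let Assumption 2 and (5) hold. With probability greater than $1-\delta$, the following is true for every $u$ satisfying Assumption 1 and every $L\ge\lambda$. Let $N,N'$ be given by (3), and let $\mathbb A$ be the POD matrix of the snapshots with $N_A=N$ columns. There is a DOD+DFNN with pre-reduction $\mathbb A$ such that

- $\mathcal E_R<\varepsilon$;
- it has at most $D^2N'$ modes, hence at most $N'$ if $r\le1$;
- it has at most $cL$ layers, and its sizes satisfy (6);
- it depends on $u$ only through the snapshots.

In particular, $c\lambda$ layers suffice for

$$\omega_V\le c\,NN'\varepsilon^{-(p+1)/r}\lambda^{-2},\qquad \omega_C\le c\,N'\varepsilon^{-(p+q+1)/r}\lambda^{-2}.$$

*Proof.* We work on the event of Lemma 4.1. Its first part, applied to the residuals of the empirical POD projections, gives

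$$\|u-\mathbb A\mathbb A^*u\|_{L^2}\le0.35\,\varepsilon,\qquad \sup_x\tau_{N'}(u(x,\cdot))\le0.265\,\varepsilon. \tag{9}$$

Using only the snapshots, select a map $\tilde u$ with $\|\tilde u\|_{C^r}\le B$ that reproduces them. Such a map exists, since $u$ is one. The second part of the lemma gives $\|u-\tilde u\|_\infty\le0.01\,\varepsilon$. Thus $\tilde u$ satisfies (9) with the constants $0.36$ and $0.275$.

Let $N''$ be the least positive integer with $\sup_x\tau_{N''}(\tilde u(x,\cdot))\le0.275\,\varepsilon$. Then $N''\le N'$. By the third part of the lemma, Proposition 4.4 applies to $\tilde u$ with the dimensions $N,N''$. The resulting ROM has

$$\mathcal E_R\le(0.01+0.36+0.275+0.1)\,\varepsilon<0.75\,\varepsilon .$$

For the last assertion, take $L=\lceil\lambda\rceil$ and $\gamma<d/r$. ∎

For the DOD-DL-ROM we give two statements. The first keeps the exact decoder assumed in [1]. The second needs no such assumption.

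**Theorem 4.6 (DOD-DL-ROM).** Let Assumption 1 hold, and work on the event of Lemma 4.1.

(a) Let $r=1$, let $\mathbb A$ be a POD matrix with $N\le N_A\le N_h$ columns, and put $w=\mathbb A^*u$. Let $s:X\to\mathbb R^{N_A\times N'}$ be any map with orthonormal columns and

$$\sup_x\|(I-s(x)s(x)^T)\,w(x,\cdot)\|_{L^2}\le\varepsilon/2 .$$

Every empirically optimal basis has this property. Suppose that all vectors $s(x)^Tw(x,\nu)$ lie in $\chi([0,1]^n)$, where $\|\chi\|_{C^\sigma}\le C_1$. Then a DOD-DL-ROM with $N'$ modes, latent dimension $n$ and $c\lambda$ layers attains $\mathcal E_R<\varepsilon$ with

$$\omega_V\le c\,N_AN'\varepsilon^{-(p+1)},\qquad\omega_\psi\le c\,N'\varepsilon^{-n/\sigma},\qquad\omega_\phi\le c\,n\,\varepsilon^{-(p+q+1)} .$$

Here $c$ also depends on $n,\sigma,C_1$.

(b) For every $r>0$, a DOD-DL-ROM with latent dimension $p+q+2$ and the pre-reduction and inner module of Theorem 4.5 attains $\mathcal E_R<\varepsilon$ with

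$$\omega_\psi\le c\,N'\lambda,\qquad \omega_\phi\le c\,\varepsilon^{-(p+q+1)/r}.$$

Its latent network has at most $c\lambda$ layers, and its decoder has at most $cN'\lambda$ layers.

*Proof.* (a) The assertion about optimal bases follows from (3) and Lemma 4.1.

On a level-$J$ cube of $X\times Y$ with centre $(\xi,\zeta)$, let $\Phi_V$ return $s(\xi)$, which ORTH leaves unchanged. Let $\phi$ return a point $z\in[0,1]^n$ with $\chi(z)=s(\xi)^Tw(\xi,\zeta)$. By (N1) and (N3), these networks have the stated sizes.

For the decoder, apply Lemma 4.3 to the interpolants of $\chi$, with $(\sigma,C_1)$ in place of $(r,B)$, the corresponding level $J$, $e=n$, $L=\lceil\lambda\rceil$ and $\gamma<n/\sigma$. Then evaluate by (N4) and clip. This costs at most $cN'\varepsilon^{-n/\sigma}$ weights. By (N3), the addresses of the finitely many points $z$ can be made exact, so that $|\psi(z)-\chi(z)|\le\varepsilon/10$ at each of them.

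Replacing $x$ by $\xi$ and $\nu$ by $\zeta$ changes $w$ by at most $\varepsilon/100$ each. With (9), the total error is at most $(0.35+0.5+0.02+0.1)\,\varepsilon<\varepsilon$.

(b) On each cube, the polynomial $\tilde q$ used for Theorem 4.5 has at most $cN'$ scalar nodal values, all bounded by $c$. Rounding each to $c\lambda$ bits changes $\tilde q$ by at most $\varepsilon/100$. Concatenate these bits into one integer.

The latent network returns this integer and the $d+q$ local coordinates. By (N1) and (N3), this takes $c2^{(d+q)J}$ weights. The decoder extracts the $cN'\lambda$ bits one at a time, at constant cost per bit. It then evaluates the polynomial by (N4) and clips. The error stays below $\varepsilon$. ∎

**Remark 1.** For $r=1$, the cubes may be replaced by compact subsets $X_0,Y_0$ of positive measure, as in [1]. Extend $u$ by Kirszbraun's theorem and use $L^2(Y_0)$ in Proposition 4.4. In Step 1, move the single node of each cube that meets $X_0$ into $X_0$, and let every other cube inherit the factors of its parent. The rest of that proof is unchanged. Estimate (9) then follows from the uniform convergence of the empirical correlation matrices. Hence the size bounds persist, with weights depending on $u$ and unquantified sample sizes, as in [1].

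### 4.3 Lower Bounds

We allow the architecture, the weights and $\mathbb A$ to depend on $u$, and we do not restrict $N_A$.

A DOD+DNN with $W$ weights in total can be put into a normal form. Delete hidden neurons that have neither an incoming weight nor a bias, and delete empty layers. Delete the rows and columns of $\Phi_V$ that carry no weight, along with the corresponding columns of $\mathbb A$ and entries of $\Phi_C$. Then pad with zeros so that $\Phi_V$ is $W\times W$. The function $g=\mathrm{ORTH}(\Phi_V)\Phi_C$ takes values in $\mathbb R^W$, and

$$\hat u=\mathbb Ag,\qquad g=\mathbb A^*\hat u,\qquad\|\mathbb A\|_{\rm op}\le1. \tag{10}$$

The next lemma is proved in Appendix B.

**Lemma 4.7 (Counting).** Fix $0<\eta\le1/2$ and points $z_1,\dots,z_R\in\mathbb R^{d+q}$ with $I$ distinct $x$-components. Put $\Lambda=\log(2WR/\eta)$. Consider all pairs of a shift $\zeta\in\mathbb R^{d+q}$ and a ROM in normal form with at most $W$ weights and $L$ layers, subject to $|g(z_i+\zeta)|\le1/\eta$ for all $i$.

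These pairs split into at most $\exp(cW\min\{L,W\}\Lambda)$ classes such that any two pairs in one class satisfy

$$|g(z_i+\zeta)-g'(z_i+\zeta')|\le\eta\qquad\text{for all }i.$$

For ROMs with at most $n_V$ modes, $\exp(c(IW+Rn_V)\Lambda)$ classes also suffice.

**Theorem 4.8 (Lower bound).** Fix $K\ge1$, let $\varepsilon$ be sufficiently small, and let $2\le N'\le N\le N_h$ be integers with

$$N'\le K\varepsilon^{-q/r},\qquad N\le K\varepsilon^{-d/r}N'. \tag{11}$$

Consider all $u$ that satisfy Assumption 1 and for which $\mathcal S$ spans at most $N$ dimensions and every $\mathcal S_x$ spans at most $N'$ dimensions. Suppose that each of them admits a DOD+DNN with $\mathcal E_R\le\varepsilon$, at most $L$ layers and at most $W$ weights. Then

$$W\min\{L,W\}\ge\frac{\mathcal K}{c\lambda}. \tag{12}$$

If these ROMs have at most $n_V$ modes, then also

$$W+n_VN'\ge\frac{NN'}{c\lambda}. \tag{13}$$

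Here $c$ also depends on $K$. It suffices to consider maps with $\|u-e_0\|_\infty\le C_*\varepsilon$, where $e_0$ is a fixed unit vector and $C_*=C_*(p,q,r)$.

By Lemma 4.1, the dimensions (3) satisfy (11) automatically.

*Proof.* We may assume $W\le\mathcal K$, so that $\log W\le c\lambda$.

*Step 1: test maps.* Fix a smooth function $0\le\varphi\le1$ with support in $(0,1)^{d+q}$ that equals $1$ on $[1/4,3/4]^{d+q}$. Divide $X\times Y$ into cubes $Z$ of side $1/M$, and let $\varphi_Z$ be the rescaled copies of $\varphi$. Put $a=c_\varphi M^{-r}$. For a sufficiently small $c_\varphi\le1$, every map

$$u=e_0+a\sum_Z\varphi_Zv_Z,\qquad v_Z\perp e_0,\quad\|v_Z\|\le1,$$

satisfies Assumption 1 with $B=2$. Let $M$ be the largest integer with $a\ge C_0\varepsilon$, where $C_0=200\cdot2^{(d+q+1)/2}$. Then $M\asymp\varepsilon^{-1/r}$ and $a\le C_*\varepsilon$ with $C_*=2^rC_0$.

Given $P\le M^q$, form $\lfloor M^q/P\rfloor$ disjoint batches of $P$ cubes of $Y$. They cover at least half of $Y$. Identify $\mathbb R^\ell$ with a subspace orthogonal to $e_0$. A *pattern* is an array of $R=M^dP$ vectors $v_{ij}\in\{\pm\ell^{-1/2}\}^\ell$. Set $v_Z=v_{ij}$ if $Z$ is the product of the $i$-th cube of $X$ and the $j$-th cube of any batch, and set $v_Z=0$ otherwise. Then $\mathcal S$ spans at most $1+\ell$ dimensions, and $\mathcal S_x$ spans at most $1+\min\{\ell,P\}$.

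With $k=\min\{N'-1,M^q\}\asymp N'$, we use two choices:

$$\text{(A)}\quad P=k,\ \ \ell=\min\{N-1,\lfloor R/128\rfloor\};\qquad\qquad\text{(B)}\quad P=M^q,\ \ \ell=k.$$

For small $\varepsilon$, both give admissible maps and satisfy $1\le\ell\le R/128$. By (11), $R\ell\asymp\varepsilon^{-d/r}N'N$ in case (A), and $R\ell\asymp\varepsilon^{-(d+q)/r}N'$ in case (B).

*Step 2: reduction to a grid.* Choose a ROM for each pattern. It satisfies $\|u-\hat u\|_{L^2}\le2\varepsilon$. The central parts of the cubes belonging to batches have total measure at least $2^{-(d+q+1)}$. By averaging, there are a batch, with lower corners $z_{ij}$, and a shift $\zeta\in M^{-1}[1/4,3/4]^{d+q}$ such that

$$\Bigl(\frac1R\sum_{i,j}\|e_0+av_{ij}-\hat u(z_{ij}+\zeta)\|^2\Bigr)^{1/2}\le\frac a{100}. \tag{14}$$

In particular, $|g(z_{ij}+\zeta)|\le2+\sqrt R$. Group the patterns by their batch and by their class in Lemma 4.7, with $\eta=\min\{a/100,(2+\sqrt R)^{-1}\}$. Note that $\Lambda\le c\lambda$.

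*Step 3: every group is small.* Fix a pattern $v$ in a group. Let $v'$ be any pattern in the same group, with pre-reduction $\mathbb A'$. By (10), $T=\mathbb A'\mathbb A^*$ is a contraction and $T\hat u=\mathbb A'g$. Using (14) for both patterns and the defining property of the class, we find that the vectors

$$e_0+av'_{ij}-T(e_0+av_{ij})$$

have root mean square norm at most $0.03\,a$. Project onto $\mathbb R^\ell$ and divide by $a$. Then $v'$ lies within root mean square distance $0.03$ of an array $(T_0v_{ij}+y)_{ij}$, where $T_0$ is an $\ell\times\ell$ contraction. This forces $|y|\le3$.

Choose $0.1$-nets for $T_0$ in the operator norm and for $y$. By the volume bound, there are at most $21^{\ell^2}61^\ell\le e^{8\ell^2}$ pairs of net points. So $v'$ lies within root mean square distance $1/2$ of one of $e^{8\ell^2}$ fixed arrays.

Each sign disagreement with such an array contributes at least $1/(R\ell)$ to the squared distance. Hence at most $R\ell/4$ signs disagree. By Hoeffding's inequality, at most $2^{R\ell}e^{-R\ell/8}$ patterns have this property for a given array. As there are $2^{R\ell}$ patterns, the number of groups is at least

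$$\exp(R\ell/8-8\ell^2)\ge\exp(R\ell/16).$$

*Step 4: conclusion.* There are at most $M^q\le e^{c\lambda}$ batches. The first bound of Lemma 4.7 therefore gives $R\ell\le cW\min\{L,W\}\lambda$. Adding cases (A) and (B) yields (12). In case (A), the second bound gives $M^dk\ell\le cM^d(W+kn_V)\lambda$, which yields (13). ∎

**Remark 2.** The sample sizes (5) are optimal for Theorem 4.5 up to the logarithm. If $N_{s_2}\le M^q/2$, half of the cubes $Z$ contain no sample point. Set $v_Z=e_1$ on these cubes for one map and $v_Z=-e_1$ for another, where $e_1\perp e_0$ is a unit vector, and set $v_Z=0$ elsewhere. The two maps have equal snapshots and $L^2$ distance greater than $4\varepsilon$, so no ROM serves both. The same argument applies to $N_{s_1}$ and $N_t$.

We now determine the complexity of hybrid-type problems. Consider all maps, for arbitrary $N_h$, that satisfy Assumption 1 and

$$d_j(\mathcal S)\le j^{-\alpha},\qquad\sup_xd_j(\mathcal S_x)\le j^{-\beta}\qquad(j\ge1).$$

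We assume $0<\alpha<\beta$, $1/\beta\le q/r$ and $1/\alpha\le d/r+1/\beta$. The last two conditions only exclude rates slower than those that piecewise interpolation already provides.

Let $W_*(\varepsilon,L)$ be the least $W$ such that every such map has a DOD+DNN with $\mathcal E_R\le\varepsilon$ and at most $L$ layers, $W$ weights and $D^2\lceil(4/\varepsilon)^{1/\beta}\rceil$ modes. Put

$$\Gamma=\frac{p+1}r+\frac1\beta+\max\Bigl\{\frac1\alpha,\frac qr\Bigr\},\qquad\Gamma_\infty=\max\Bigl\{\frac\Gamma2,\ \frac1\alpha+\frac1\beta\Bigr\}<\Gamma .$$

**Corollary 4.9.** Fix $0<\vartheta<\Gamma-\Gamma_\infty$. As $\varepsilon\to0$, with constants also depending on $\alpha,\beta,\vartheta$,

$$
\begin{aligned}
W_*(\varepsilon,L)&\asymp\frac{\varepsilon^{-\Gamma}}{L\log(1/\varepsilon)}&&\text{for }c\lambda\le L\le\varepsilon^{-\vartheta},\\
W_*(\varepsilon,L)&=\varepsilon^{-\Gamma_\infty+o(1)}&&\text{for }\varepsilon^{-(\Gamma-\Gamma_\infty)}\le L\le\infty .
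\end{aligned}
$$

*Proof.* For the upper bounds, apply Proposition 4.4 with $N=\lceil(3/\varepsilon)^{1/\alpha}\rceil$ (or $N_h$, if smaller), $N'=\lceil(4/\varepsilon)^{1/\beta}\rceil$, and $\mathbb A$ spanning an optimal Kolmogorov space. In the first range, the terms of (6) containing $\varepsilon^{-\gamma}$ are negligible for small $\gamma$. In the second range, use depth $\varepsilon^{-(\Gamma-\Gamma_\infty)}$ and let $\gamma$ tend to zero.

For the lower bounds, apply Theorem 4.8 with $N=\lfloor(C_*\varepsilon)^{-1/\alpha}\rfloor$ and $N'=\lfloor(C_*\varepsilon)^{-1/\beta}\rfloor$. Its test maps have $d_j(\mathcal S)\le C_*\varepsilon\le j^{-\alpha}$ for $1\le j<N$, and $d_j(\mathcal S)=0$ for $j\ge N$. The same reasoning applies to $\mathcal S_x$, so they belong to the class. Since $\mathcal K\asymp\varepsilon^{-\Gamma}$, (12) gives the first claim and $W_*^2\ge\varepsilon^{-\Gamma}/(c\lambda)$. Since $\alpha<\beta$, (13) gives $W_*\ge\varepsilon^{-1/\alpha-1/\beta}/(c\lambda)$. ∎

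For example, take $p=q=2$, $r=1$, $\alpha=1/2$ and $\beta=2$. The DOD+DFNN bound of [1] is of order $(N_h\varepsilon^{-3.5}+\varepsilon^{-5.5})\lambda$. The optimal size is of order $\varepsilon^{-5.5}\lambda^{-2}$ at logarithmic depth, and it is $\varepsilon^{-2.75+o(1)}$ at unrestricted depth.

### 4.4 Comparison of POD and DOD based approaches

The comparison in [1, Proposition 7] is between upper bounds and depends on the smoothness of the optimal basis. We can now compare the worst-case complexities themselves.

**Proposition 4.10.** The lower bound (12) also holds for POD+DNNs. In the setting of Theorem 4.5, there is a POD+DNN with $N$ modes, $\mathcal E_R<\varepsilon$, at most $cL$ layers and at most $c(\mathcal K/L+\varepsilon^{-\gamma}(NN'+L))$ weights.

*Proof.* A POD+DNN with $W$ weights has at most $W$ nonzero outputs. Taking for $\Phi_V$ the constant matrix of the corresponding unit vectors turns it into a DOD+DNN with at most $2W$ weights. This proves the first claim.

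For the second, round the entries of the matrices $V_Q$ to $c\lambda$ bits and store them by Lemma A.1 with $\kappa=\lceil\gamma\lambda/2\rceil$. Multiply by $\Phi_C$ using (N4), which costs $cNN'\lambda$ weights, and clip the outputs. The additional error can be kept below $\varepsilon/10$. ∎

Thus, in the first range of Corollary 4.9, the two approaches differ in their worst-case number of weights by at most one logarithmic factor. The algebraic advantage of the DOD lies in its smaller number of modes.

## 5 Conclusion

The regularity of the optimal basis does not limit the complexity of DOD-based ROMs. Their worst-case size is determined by the smoothness of the solution map, the two POD dimensions and the depth.

Like those of [1], our bounds concern the mean square error and say nothing about the cost of training. The constructions use large weights of high precision. It remains open whether the same orders hold with bounded weights, and whether the factor $D^2$ in the number of modes can be removed for $r>1$.

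## References

1. D. Kotowski, M. Ohlberger. A new adaptive deep learning based reduced order model for hybrid-type parabolic PDEs: rigorous error analysis and applications. arXiv:2604.22512 (2026).
2. N. R. Franco, A. Manzoni, P. Zunino, J. S. Hesthaven. Deep orthogonal decomposition: a continuously adaptive neural network approach to model order reduction of parametrized partial differential equations. Adv. Comput. Math. 52, 31 (2026).
3. S. Brivio, S. Fresca, N. R. Franco, A. Manzoni. Error estimates for POD-DL-ROMs. arXiv:2305.04680 (2023).
4. N. R. Franco. Measurability and continuity of parametric low-rank approximation in Hilbert spaces: linear operators and random variables. arXiv:2409.09102 (2024).
5. A. Bonito, A. Cohen, R. DeVore, D. Guignard, P. Jantsch, G. Petrova. Nonlinear methods for model reduction. arXiv:2005.02565 (2020).
6. D. Guignard, O. Mula. Tree-based nonlinear reduced modeling. arXiv:2404.12262 (2024).
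7. V. Fanaskov, V. Trifonov, A. Rudikov, E. Muravleva, I. Oseledets. Deep learning for subspace regression. arXiv:2509.23249 (2025).
8. D. Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks 94 (2017).
9. D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT (2018).
10. Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. arXiv:2103.00502 (2021).
11. J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. arXiv:2211.14400 (2022).
12. T. Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693 (2026).
13. P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. J. Mach. Learn. Res. 20 (2019).
14. D. Amsallem, C. Farhat. An online method for interpolating linear parametric reduced-order models. SIAM J. Sci. Comput. 33 (2011).
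15. R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. Expo. Math. 37 (2019).
16. V. Koltchinskii, K. Lounici, A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Ann. Statist. 39 (2011).
17. A. Cohen, M. A. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. Found. Comput. Math. 13 (2013).
18. P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18 (1995).

## Appendix A Approximation Theory

We use four standard network modules.

**(N1) Step functions.** A function on a finite range of integers that changes its value $k$ times is realized by piecewise linear interpolation. This takes one hidden layer and $O(k+1)$ weights.

**(N2) Gates.** For $b\in\{0,1\}$ and $|y|\le K$, we have $by=(y+2Kb-K)_+-Kb$.

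**(N3) Addresses.** Let $h_\eta$ equal $0$ on $(-\infty,\frac12-\eta]$, equal $1$ on $[\frac12,\infty)$, and be linear in between. Apply the recursion $b_i=h_\eta(z_{i-1})$, $z_i=2z_{i-1}-b_i$ to each input coordinate $z_0$, for $1\le i\le J$. This takes $O(J)$ layers and weights. For each fixed input and all sufficiently small $\eta$, it returns the exact address and local coordinates.

Our coefficient networks have clipped outputs, so the ROMs are bounded uniformly in $\eta$. By dominated convergence, their $L^2$ errors tend to the errors with exact addresses as $\eta\to0$. Their sizes do not depend on $\eta$.

**(N4) Products.** By [8, Proposition 3] and rescaling, multiplication on $[-K,K]^2$, $K\ge1$, can be approximated within $\eta<1$ with $O(\log(2K/\eta))$ layers and weights. Consider a polynomial of fixed degree in a fixed number of variables, with values in $\mathbb R^b$, where $\log b\le c\lambda$. Given its nodal values, bounded by $c$, and the local coordinates, it can therefore be evaluated within $\varepsilon/100$ with $c\lambda$ layers and $cb\lambda$ weights.

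The following is a version of bit extraction [13] for many outputs.

**Lemma A.1.** For a table with $I$ rows of $b$ bits and integers $L,\kappa\ge1$, there is a network that maps each row index to its row. It has $O(L)$ layers and $O(Ib/(L\kappa)+2^\kappa(b+L\kappa))$ weights.

*Proof.* Call an integer with $k\le L\kappa$ bits a word. Each of its $\kappa$ leading bits is a step function of the word with at most $2^\kappa$ jumps. Compute these bits by (N1), subtract their contribution and repeat. This decodes the word with $O(L)$ layers and $O(2^\kappa k)$ weights.

If $b\ge L\kappa$, cut each row into at most $2b/(L\kappa)$ words. Store each word as a function of the row index by (N1), and decode the words in parallel.

If $b<L\kappa$, join $g=\lfloor L\kappa/b\rfloor$ consecutive rows into one word. This word and $\lfloor i/g\rfloor$ are step functions of the index $i$ with at most $I/g\le2Ib/(L\kappa)$ jumps. Decode the word, compute the $g$ indicators of the value of $i-g\lfloor i/g\rfloor$, and select the row by (N2). The selection costs $O(L\kappa)$ weights. ∎

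We also use Warren's theorem in the form given in [18]: $P\ge k$ polynomials of degree at most $\Delta\ge1$ in $k$ real variables attain at most $(8e\Delta P/k)^k$ sign vectors in $\{-1,0,1\}^P$. In particular, the number is at most $(8e\Delta P)^k$ for every $P\ge1$.

## Appendix B Proofs for Main Matter

*Proof of Lemma 4.1.* Consider one of the two random factors $[0,1]^e$, with $S$ sample points. Choose an $L^2$-orthonormal basis of $\mathcal P_J$ whose elements are supported in single cubes. A product of two basis functions is bounded by $c2^{eJ}$ and has variance at most $c2^{eJ}$. By Bernstein's inequality, its empirical mean deviates from its integral by more than a fixed small constant with probability at most $2\exp(-S2^{-eJ}/c)$.

The empirical Gram matrix is block diagonal, with $2^{eJ}$ blocks of fixed size. By (5) and a union bound, the Gram matrices of both random factors have spectrum in $[0.99,1.01]$ with probability greater than $1-\delta$. For the time grid the same holds deterministically, because the products have total variation at most $c2^J$. Taking tensor products gives

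$$0.97\,\|f\|_{L^2}^2\le\|f\|_{\rm emp}^2\le1.04\,\|f\|_{L^2}^2 \tag{15}$$

for all Hilbert-valued $f\in\mathcal P_J$ on $X$, $Y$ or $X\times Y$.

For the first part, apply (15) to $I_Jv$ and use (4) twice.

For the second part, note that $f=I_Jv$ has norm at most $c_02^{-rJ}$ at all sample points. For a level-$J$ cube $Z$, apply (15) to $\mathbf 1_Zf$ and to $\mathbf 1_Z$. This bounds the normalized $L^2(Z)$ norm of $f$ by $2c_02^{-rJ}$. Norm equivalence and (4) give the claim.

For the third part, interpolation in $\nu$ approximates $u(x,\cdot)$ uniformly within $\varepsilon/100$ from a space of dimension at most $c2^{qJ}$. This bounds $N'$. Next, at each node $\xi_a$ of each level-$J$ cube of $X$, let $P_a$ be the empirical POD projection of rank $N'$. The function defined cubewise by $\sum_a\ell_a(x)P_au(\xi_a,\nu)$ takes values in a space of dimension at most $D2^{dJ}N'$. By (4) and (15), its empirical distance from $u$ is at most $1.02\,\varepsilon/4+\varepsilon/100<\varepsilon/3$. Hence $N\le D2^{dJ}N'$. ∎

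*Proof of Lemma 4.3.* We may assume that $L$ is an integer. Let $\Lambda_0$ be the Lebesgue constant of the interpolation, and put $\eta=1/(3\Lambda_0(K+2^r))$.

*Quantization.* We encode every $v\in\mathbb R^b$ with $|v|\le1$ by at most $cb$ bits, with error at most $3\eta$. Pad $v$ with zeros and split it into $k=\lceil b/b_0\rceil$ blocks $v_l$ of length

$$b_0=\min\Bigl\{b,\Bigl\lceil\frac{\gamma\lambda}{2\log_2(3/\eta)}\Bigr\rceil\Bigr\}.$$

Take an $\eta$-net of the unit ball of $\mathbb R^{b_0}$ with at most $(3/\eta)^{b_0}$ points. The codebook consists of its copies scaled by $2^{-m}$, for $0\le m\le\lceil\log_2k\rceil$. It has at most $c\lambda\varepsilon^{-\gamma/2}$ elements. An index takes at most $cb_0$ bits, because either $k=1$ or $b_0\ge\lambda/c$.

For the block $v_l$, use the smallest available scale that is at least $|v_l|$. The error is at most $\eta\max\{2|v_l|,1/k\}$. The squared errors sum to at most $5\eta^2$, as required. By (N1), all blocks are decoded from their bits with constant depth and $cb\lambda\varepsilon^{-\gamma/2}$ weights.

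*Recursion.* Put $\tilde f^i_{-1}=0$, and suppose that $\|f^i_{j-1}-\tilde f^i_{j-1}\|_\infty\le2^{-r(j-1)}$. The level-$j$ nodal values of $f^i_j-\tilde f^i_{j-1}$ then have norm at most $(K+2^r)2^{-rj}$. After rescaling, quantize each of them with error at most $2^{-rj}/\Lambda_0$. Define $\tilde f^i_j$ by adding the interpolant of the quantized values to $\tilde f^i_{j-1}$. Then $\|f^i_j-\tilde f^i_j\|_\infty\le2^{-rj}$. Set $\tilde f^i=\tilde f^i_J$.

*Network.* The codes of level $j$ form a table with $I2^{ej}$ rows of at most $cb$ bits. The required row index is a linear function of $i$ and the address. Read all $J+1$ tables in parallel by Lemma A.1 with $\kappa=\lceil\gamma\lambda/2\rceil$, and decode them.

The nodal values of a polynomial on a child cube arise from those on its parent through one of $2^e$ fixed linear maps, applied to each of the $b$ components. Select this map from the address by (N1) and (N2), and add the decoded increment. This costs $cb$ weights and constant depth per level. The total depth is at most $c(L+J)\le cL$, and the total size is at most

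$$c\sum_{j=0}^J\Bigl(\frac{I2^{ej}b}{L\lambda}+\lambda\varepsilon^{-\gamma/2}(b+L)\Bigr).$$

Since $J\le c\lambda$, this is the stated bound. ∎

*Proof of Lemma 4.7.* In normal form there are at most $W$ hidden neurons, so we may assume $L\le W+1$. There are at most $(cW)^{cW}$ architectures. Fix one, and regard its weights and $\zeta$ as at most $W+d+q$ variables.

We partition the space of these variables in rounds. In each round, every current cell is split according to the signs of at most $e^{c\Lambda}$ polynomials of degree at most $e^{c\Lambda}$. By Warren's theorem, one round multiplies the number of cells by at most $e^{cW\Lambda}$.

First, use one round per hidden layer to fix the signs of its preactivations at all points $z_i+\zeta$. By induction, the preactivations of layer $l$ are polynomials of degree at most $l+1$ on each cell. After these rounds, all entries of $\Phi_V$ and $\Phi_C$ at these points are polynomials of degree at most $L+1$.

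Second, the rank of the first $j$ columns of $\Phi_V$ is determined by which coefficients of the characteristic polynomial of their Gram matrix vanish. One round therefore fixes, at every point, the set of columns that ORTH retains.

Third, by Cramer's rule, each retained column of $V=\mathrm{ORTH}(\Phi_V)$ has the form $\pi/|\pi|$. Here $\pi$ is a vector of polynomials of degree at most $2W$ in the entries of $\Phi_V$. The position of an entry $\pi_l/|\pi|$ relative to a threshold $y$ is determined by the signs of $\pi_l$ and $\pi_l^2-y^2|\pi|^2$. The coefficients belonging to retained columns form a vector of norm $|g|\le1/\eta$. One more round thus locates these coefficients and all entries of $V$ in intervals of length $h=\eta^2/(2W)$.

For two pairs in the same final cell, we obtain

$$|g-g'|\le Wh/\eta+\sqrt W\,h\le\eta$$

at each point. There are at most $L+2$ rounds, which proves the first bound.

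For the second bound, fix the positions of the at most $W$ entries of $\Phi_V$ that carry a weight. There are at most $e^{cW\Lambda}$ choices. At each of the $I$ distinct $x$-components, regard these entries as free variables and carry out the last two rounds for $V$ alone. This gives at most $e^{cIW\Lambda}$ cells. Finally, record the intervals of the at most $n_V$ retained coefficients at each of the $R$ points. This multiplies the count by at most $e^{cRn_V\Lambda}$. ∎
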